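# Affine Logic with Halving Has Continuum Many Maximal Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The halving operator of continuous logic is inconsistent with contraction. We ask which axioms can consistently be added to affine logic with halving. If $x/2$ is required to be the least $y$ with $y+y\ge x$ and to satisfy $x/2+x/2=x$, then Ben Yaacov's continuous logic is the greatest consistent extension. Without the last equation there are continuum many maximal consistent extensions, and consistency of a single halving-free axiom is $\Pi^0_1$-complete. This remains so in the presence of double negation elimination and all three of the rules for unique halving that Arthan and Oliva proved for hoops.

## 1 Introduction

(We use the dual notation of [1]. Thus $0$ is truth, $\mathbf 1$ is falsehood, conjunction is written as addition, and larger means logically stronger.)

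Ben Yaacov's continuous logic $\mathbf{CL}_c$ is obtained from Łukasiewicz logic by adding, for each formula $A$, a formula $A/2$ equivalent to $A/2\multimap A$. Arthan and Oliva [1] rebuilt it in stages from intuitionistic affine logic $\mathbf{AL}_i$. With the help of Prover9, they showed that halves are unique in a hoop, and obtained rules for proving $a=b/2$, $a\ge b/2$ and $a\le b/2$. They also observed that halving cannot be combined with contraction. In effect, $A/2$ is the sentence of Curry's paradox.

This raises the question of what halving *can* be combined with. Without halving, an axiom is consistent with $\mathbf{AL}_i$ exactly when it is a Boolean tautology, since every non-trivial model contains the Boolean algebra $\{0,\mathbf 1\}$. With halving, every non-trivial model contains $\mathbf 1,\mathbf 1/2,\mathbf 1/4,\dots$. One might expect these elements to generate the dyadic rationals, making continuous logic the greatest consistent logic with halving.

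We show that, given the three rules, this depends on the law $x/2+x/2=x$. With that law the expectation is correct, and the hoop axiom is not needed. Without it, $\mathbf{CL}_c$ is one of continuum many maximal consistent logics. For example, write $S$ for $P\otimes P$ and let exponents denote repeated conjunction. The axiom

$$\Big(\big((S\multimap S^\perp)\otimes(S^\perp\multimap S)\big)^8\Big)^\perp \qquad [\mathsf{NSQ}]$$

says that the liar sentence is not a square. It is not a Łukasiewicz tautology, but it is consistent with halving, the three rules and double negation elimination.

In Section 2 we define the logics. In Section 3 we give their semantics and prove the positive result. In Section 4 we construct the counterexamples, the simplest of which are intervals with a parallelogram inserted in the middle. In Section 5 we use them to show that it is undecidable whether an axiom is compatible with halving. Section 6 discusses related work and open questions.

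## 2 The Logics

The language $\mathcal L_{1/2}$ has propositional variables, constants $0$ and $\mathbf 1$, binary connectives $\otimes$ and $\multimap$, and halving. Its halving-free part is $\mathcal L_1$. We write $A^\perp$ for $A\multimap\mathbf 1$ and identify a sequent $A_1,\dots,A_n\vdash B$ with the formula $A_1\multimap\dots\multimap A_n\multimap B$.

As in [1], $\mathbf{AL}_i$ has the usual rules for $\otimes$ and $\multimap$, with weakening and ex-falso-quodlibet but without contraction. A *logic* is a set of formulas that contains the theorems of $\mathbf{AL}_i$ and is closed under substitution and modus ponens. It is *consistent* if it omits $\mathbf 1$. We write $\mathbf L+\Sigma$ for the least logic containing $\mathbf L$ and $\Sigma$. We will use these schemata:

$$
\begin{array}{ll}
[\mathsf{DNE}] & A^{\perp\perp}\vdash A\\
[\mathsf{CWC}] & A\otimes(A\multimap B)\vdash B\otimes(B\multimap A)\\
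[\mathsf{HLB}] & A/2,\ A/2\vdash A\\
[\mathsf{HUB}] & A/2\multimap A\vdash A/2\\
[\mathsf{HGE}] & A,\ A\multimap A\multimap B\vdash B/2\\
[\mathsf{HLE}] & B/2,\ (A\multimap B)\multimap A\vdash A\\
[\mathsf{SUM}] & A\vdash A/2\otimes A/2
\end{array}
$$

The first four come from [1]. We will see that $[\mathsf{HGE}]$ and $[\mathsf{HLE}]$ express the rules for $a\ge b/2$ and $a\le b/2$. The logics that concern us are as follows.

| Logic | Axioms |
|---|---|
| $\mathbf{HL}_i$ | $\mathbf{AL}_i+[\mathsf{HLB}]+[\mathsf{HUB}]$ |
| $\mathbf{RL}_c$ | $\mathbf{HL}_i+[\mathsf{HGE}]+[\mathsf{HLE}]+[\mathsf{DNE}]$ |
| $\mathbf{CL}_i$ | $\mathbf{HL}_i+[\mathsf{CWC}]$ |
| $\mathbf{CL}_c$ | $\mathbf{CL}_i+[\mathsf{DNE}]$ |

**Definition 1.** A set $\Sigma$ of $\mathcal L_1$-formulas is *compatible with halving* if $\mathbf{HL}_i+\Sigma$ is consistent.

Although our question concerns halving-free axioms, the next lemma lets us use halving when we design them.

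**Lemma 1.** *From an $\mathcal L_{1/2}$-formula $A$ one can compute an $\mathcal L_1$-formula $A^\circ$ such that $A^\circ\in\mathbf{RL}_c+A$ and $A\in\mathbf{HL}_i+A^\circ$.*

**Proof:** It suffices to remove one occurrence of halving at a time. Choose an occurrence of $B/2$ in $A$ with $B$ halving-free, and replace it by a fresh variable $Y$ to get $A'$. Let

$$E=(Y\multimap Y\multimap B)\otimes((Y\multimap B)\multimap Y).$$

By $[\mathsf{HGE}]$ and $[\mathsf{HLE}]$, $\mathbf{RL}_c$ proves $E\vdash Y\multimap B/2$ and $E\vdash B/2\multimap Y$. By $[\mathsf{HLB}]$ and $[\mathsf{HGE}]$, it proves $X\multimap X'\vdash X/2\multimap X'/2$. The corresponding monotonicity and antimonotonicity sequents for $\otimes$ and $\multimap$ hold in $\mathbf{AL}_i$. Induction on the depth of the chosen occurrence now gives $E\vdash A\multimap A'$ and $E\vdash A'\multimap A$. So $E\multimap A'$, which has one halving fewer than $A$, belongs to $\mathbf{RL}_c+A$.

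Conversely, substituting $B/2$ for $Y$ turns $A'$ into $A$ and $E$ into a theorem of $\mathbf{HL}_i$. ∎

## 3 Algebraic Semantics

A *pocrim* is a partially ordered commutative monoid with least element $0$, its identity, and an operation $\to$ such that $x+y\ge z$ iff $x\ge y\to z$. It is *bounded* if it has a greatest element $\mathbf 1$. We then write $\neg x$ for $x\to\mathbf 1$, and call the pocrim *involutive* if $\neg\neg x=x$. We write $nx$ for the sum of $n$ copies of $x$.

We read formulas as terms, with $+$ for $\otimes$ and $\to$ for $\multimap$. A formula is *valid* if it always takes the value $0$.

**Definition 2.** A *halving pocrim* is a bounded pocrim with a unary operation satisfying

$$x/2=x/2\to x. \qquad [\mathsf h]$$

It is *simple* if $0\ne\mathbf 1$ and every $x\ne0$ has a multiple equal to $\mathbf 1$.

The formulas valid in a halving pocrim form a logic containing $\mathbf{HL}_i$. When $n$ is a power of $2$, $x/n$ denotes repeated halving. We always have $n(x/n)\ge x$. We consider three further laws:

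$$
\begin{array}{ll}
\text{if } a\ge a\to b, \text{ then } a\ge b/2 \qquad & [\mathsf{ge}]\\
\text{if } a\le a\to b, \text{ then } a\le b/2 & [\mathsf{le}]\\
x/2+x/2=x & [\mathsf{sum}]
\end{array}
$$

The halving pocrims validating $[\mathsf{CWC}]$ are the *bounded coops*. We need the following known facts.

- $\mathbf{CL}_i$ is complete for bounded coops, and they satisfy $[\mathsf{sum}]$ [1].
- Bounded coops satisfy $[\mathsf{ge}]$ and $[\mathsf{le}]$, and are defined by finitely many equations [2, Theorems 3 and 7].
- $\mathbf{CL}_c$ is sound and complete for the coop $[0,1]$, with capped addition, $x\to y=\max\{0,y-x\}$ and ordinary halving [4].

We write $\mathbb D$ for the subalgebra of dyadic rationals in $[0,1]$. By continuity, $\mathbb D$ and $[0,1]$ validate the same formulas.

**Lemma 2.** *In a halving pocrim $\mathbf M$:*

1. *$[\mathsf{ge}]$ holds iff $[\mathsf{HGE}]$ is valid;*
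2. *$[\mathsf{le}]$ holds iff $[\mathsf{HLE}]$ is valid;*
3. *$[\mathsf{le}]$ implies $[\mathsf{ge}]$;*
4. *$[\mathsf{ge}]$ implies that $b/2$ is the only solution of $a=a\to b$;*
5. *if $[\mathsf{ge}]$ holds and $\mathbf M$ is non-trivial, then $\mathbf M$ has a simple quotient, which also satisfies $[\mathsf{ge}]$.*

**Proof:** (1) The element $c=a+(a\to a\to b)$ satisfies $2c\ge b$, so $[\mathsf{ge}]$ gives $c\ge b/2$. For the converse, note that $c=a$ when $a\ge a\to b$.

(2) Let $e=(a\to b)\to a$ and $c=e\to a$. Then $c\le a$, and $c\le a\to b\le c\to b$. So $[\mathsf{le}]$ gives $c\le b/2$, that is, $b/2+e\ge a$. For the converse, note that $e=0$ when $a\le a\to b$.

(3) Let $c=a\to b$ and suppose $a\ge c$. Then $c\le c\to b$, so $c\le b/2$. Hence $a\ge c\to b\ge b/2\to b=b/2$.

(4) If $a=a\to b$, then $a\ge b/2$, and so $a=a\to b\le b/2\to b=b/2$.

(5) An *ideal* is a downward closed submonoid. Given an ideal $I$, identifying $x$ and $y$ when $x\to y$ and $y\to x$ lie in $I$ yields a quotient pocrim [5]. Since $2(x/2+(x\to y))\ge y$, we have $x/2\to y/2\le x\to y$, so halving passes to the quotient. So does $[\mathsf{ge}]$, by (1). Take $I$ maximal among ideals omitting $\mathbf 1$. If $x\notin I$, then $i+nx=\mathbf 1$ for some $i\in I$ and some $n$, so the quotient is simple. ∎

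Let $\mathbf L\supseteq\mathbf{HL}_i$ be consistent. Its term model is a non-trivial bounded pocrim in which every equation $y=y\to x$ has a solution. Choosing a solution for each $x$ gives a halving pocrim that validates the $\mathcal L_1$-formulas in $\mathbf L$. Hence *a set of $\mathcal L_1$-formulas is compatible with halving iff it is valid in some non-trivial halving pocrim.*

If $\mathbf L$ contains $[\mathsf{HGE}]$, then halving respects provable equivalence, as we saw in the proof of Lemma 1. In that case the term model is itself a halving pocrim and validates all of $\mathbf L$.

**Lemma 3.** *$\mathbb D$ embeds in every simple halving pocrim that satisfies $[\mathsf{ge}]$ and $[\mathsf{sum}]$.*

**Proof:** Let $n$ range over powers of $2$. By $[\mathsf{ge}]$ and induction, $na\ge b$ iff $a\ge b/n$. It follows that $x\mapsto x/n$ is monotone and that $(x+y)/n\le x/n+y/n$.

For a dyadic rational $r=m/n\ge0$, put $r\cdot x=m(x/n)$. This is well defined by $[\mathsf{sum}]$ and is monotone in $r$ and $x$. Moreover,

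$$(r+s)\cdot x=r\cdot x+s\cdot x,\qquad r\cdot(x+y)\le r\cdot x+r\cdot y,\qquad r\cdot(s\cdot x)\le(rs)\cdot x.$$

Put $\bar r=r\cdot\mathbf 1$. On $\mathbb D$, the map $r\mapsto\bar r$ preserves the constants and capped addition.

First we show that if $e\le\bar r$ for all $r>0$, then $e=0$. Otherwise $ne=\mathbf 1$ for some $n$, so $\mathbf 1/n\le e\le\mathbf 1/2n$. But then $\mathbf 1/2n=\mathbf 1/2n\to\mathbf 1/n=0$, whence $\mathbf 1=0$.

Next suppose $t+\bar r=\mathbf 1$ with $0\le r<1$. For each dyadic $s\ge0$ we have $\bar s\le s\cdot t+\overline{sr}$. Applying this successively with $s=(1-r)r^j$ for $j=0,\dots,k-1$ gives

$$\overline{1-r}\ \le\ (1-r^k)\cdot t+\overline{(1-r)r^k}\ \le\ t+\overline{r^k}.$$

So $t\to\overline{1-r}\le\overline{r^k}$ for every $k$, and therefore $t\ge\overline{1-r}$.

Now let $r<s\le1$. If $t+\bar r\ge\bar s$, then $t+\overline{1-s+r}=\mathbf 1$, so $t\ge\overline{s-r}$. Thus $\bar r\to\bar s=\overline{s-r}$. As $\bar r\to\bar s=0$ for $r\ge s$, our map preserves $\to$. It preserves halving by Lemma 2(4). It is injective because $\bar r\ne0$ for $r>0$. ∎

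**Theorem 4.** *Let $\mathbf L$ be a consistent logic containing $\mathbf{HL}_i+[\mathsf{HGE}]+[\mathsf{SUM}]$. Then $\mathbf L\subseteq\mathbf{CL}_c$, and $\mathbf L+A$ is consistent iff $A$ is valid in $[0,1]$.*

**Proof:** By Lemmas 2 and 3, the term model of $\mathbf L$ has a quotient containing $\mathbb D$. So $\mathbf L$ is valid in $\mathbb D$ and is contained in $\mathbf{CL}_c$. The same applies to $\mathbf L+A$ if it is consistent. Conversely, if $A\in\mathbf{CL}_c$, then $\mathbf L+A\subseteq\mathbf{CL}_c$. ∎

In particular, the $\mathcal L_1$-axioms that can consistently be added to $\mathbf{CL}_i$, or to $\mathbf{RL}_c+[\mathsf{SUM}]$, are exactly the Łukasiewicz tautologies. These form a coNP-complete set [13].

## 4 Counterexamples

We now drop $[\mathsf{sum}]$. Our models will agree with $[0,1]$ near its ends but be thickened in the middle, leaving room for $\mathbf 1/4+\mathbf 1/4$ to lie strictly above $\mathbf 1/2$.

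Let $K$ be a non-empty compact set of pairs $(c,\beta)\in\mathbb R^2$ satisfying

$$\tfrac38\le c-\beta\le c+\beta\le\tfrac12 .$$

Give $K$ the maximum metric, and let $Q$ be the set of $1$-Lipschitz real functions on $K$, ordered pointwise. Then $Q$ is closed under negation, addition of constants, and pointwise $\min$ and $\max$. We regard the coordinates $c$ and $\beta$ as members of $Q$, so that $0\le\beta\le\frac1{16}$. The symbols $\inf$ and $\sup$ always range over $K$. On a first reading one may take $K$ to be a point, so that $Q=\mathbb R$.

For $p\in[0,1]$, define $u(p),\ell(p)\in Q$ by

$$u(p)=\max\{-\beta,\ \min\{p-c,\ \beta\}\},\qquad \ell(p)=-u(1-p).$$

Then $u(p)=-\beta$ for $p\le\frac38$ and $u(p)=\beta$ for $p\ge\frac12$. Likewise $\ell(p)=-\beta$ for $p\le\frac12$ and $\ell(p)=\beta$ for $p\ge\frac58$. In particular $-\beta\le\ell(p)\le u(p)\le\beta$. We will often use the inequalities

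$$u(p)\le u(p')+\max\{0,p-p'\},\qquad \ell(p)\le\ell(p')+\max\{0,p-p'\}, \tag{i}$$

$$u(p)+\beta\le p/2. \tag{ii}$$

For (ii), note that the left side vanishes when $p\le\frac38$ and never exceeds $\frac18$.

**Definition 3.** Let $\mathbf M_K$ be the set of $(p,q)\in[0,1]\times Q$ with $\ell(p)\le q\le u(p)$, ordered componentwise. Put $0=(0,-\beta)$, $\mathbf 1=(1,\beta)$ and

$$(p,q)+(p',q')=\big(s,\ \min\{p+q',\ q+p',\ u(s)\}\big),$$

where $s=\min\{1,\ p+p',\ 1+\inf(q+q')\}$. The *size* of $x=(p,q)$ is $|x|=p$.

**Lemma 5.** *$\mathbf M_K$ is an involutive bounded pocrim, with $\neg(p,q)=(1-p,-q)$ and*

$$(p,q)\to(p',q')=\big(d,\ \max\{q'-p,\ p'-1-q,\ \ell(d)\}\big),$$

*where $d=\max\{0,\ p'-p,\ \sup(q'-q)\}$.*

**Proof:** In Definition 3 we have $\min\{p+p',\frac78\}\le s\le p+p'$. By (i), $p+q'\ge p+\ell(p')\ge\ell(s)$, and similarly $q+p'\ge\ell(s)$. So the sum lies in $\mathbf M_K$. Addition is clearly commutative and monotone, and $0$ and $\mathbf 1$ are the least and greatest elements. By (i), each element $(p,q)$ satisfies $1+q-\beta\ge p$ and $p-\beta\ge u(p)\ge q$. Hence $0$ is an identity.

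For associativity, let $x_i=(p_i,q_i)$, $x_1+x_2=(s,t)$ and $(x_1+x_2)+x_3=(S,T)$. We claim that

$$
\begin{aligned}
S&=\min\{1,\ \ p_1+p_2+p_3,\ \ 1+p_i+\inf(q_j+q_k)\},\\
T&=\min\{q_i+p_j+p_k,\ \ u(S)\},
\end{aligned}
$$

where $(i,j,k)$ runs over the permutations of $(1,2,3)$.

Expanding $S=\min\{1,\ s+p_3,\ 1+\inf(t+q_3)\}$ produces the listed terms together with $1+p_3$ and $1+\inf(u(s)+q_3)$. The first of these is redundant. So is the second, since by (i)

$$1+u(s)+q_3\ \ge\ 1+u(s)-u(1-p_3)\ \ge\ \min\{1,\ s+p_3\}.$$

Now consider $T=\min\{s+q_3,\ t+p_3,\ u(S)\}$. We may replace $s+q_3$ by $p_1+p_2+q_3$, because if $s<p_1+p_2$, then $s\ge\frac78$ and both quantities exceed $u(S)$. Expanding $t+p_3$ produces the other listed terms together with $u(s)+p_3$. This is at least $u(S)$ by (i), as $S\le s+p_3$. The claim follows, and its symmetry gives associativity.

The map $\neg(p,q)=(1-p,-q)$ is an order-reversing involution of $\mathbf M_K$. The only element of size $1$ is $\mathbf 1$, so Definition 3 shows that $x+y=\mathbf 1$ iff $x\ge\neg y$. Therefore

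$$x+y\ge z\iff x+y+\neg z=\mathbf 1\iff x\ge\neg(y+\neg z).$$

So $y\to z=\neg(y+\neg z)$, which gives the stated formula and shows that $y\to\mathbf 1=\neg y$. ∎

**Lemma 6.** *The operation*

$$(p,q)/2=\big(p/2,\ \max\{(p-1)/2,\ -\beta\}\big)$$

*makes $\mathbf M_K$ a halving pocrim satisfying $[\mathsf{le}]$. Hence halves in $\mathbf M_K$ are unique and $\mathbf M_K$ validates $\mathbf{RL}_c$.*

**Proof:** The right side belongs to $\mathbf M_K$, because $\ell(p/2)=-\beta$ and, by (i), $u(p/2)\ge\beta-(1-p)/2$.

Let $a=(p,q)$, $b=(p',q')$ and $a\to b=(d,e)$. By (ii), $\sup(q'-q)\le p'/2$. Hence $d\le p'/2$ if $p>p'/2$, and $d=p'-p$ if $p\le p'/2$.

For $[\mathsf h]$, take $a=b/2$. Then $d=p'/2$ and $\ell(d)=-\beta$, while $q'-p\le-\beta$ by (ii). So $e=\max\{p'-1-q,\ -\beta\}$. At points of $K$ where $(p'-1)/2\ge-\beta$, we have $p'-1-q=q$. At the other points, $p'-1-q<-\beta=q$. In both cases $e=q$.

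For $[\mathsf{le}]$, suppose $a\le a\to b$. From $p\le d$ we get $p\le p'/2$, and so $d=p'-p$. It remains to show that $2q\le p'-1$ at any point of $K$ where $q>-\beta$.

At such a point $u(p)>-\beta$. This forces $p>\frac38$, and hence $q'-p<q$. As $q\le e$, either $q\le p'-1-q$, which is what we want, or $q\le\ell(d)$. In the latter case $u(1-d)\le-q<\beta$. By the definition of $u$, the inequalities $u(p)>-\beta$ and $u(1-d)<\beta$ imply $u(p)\le p-c$ and $u(1-d)\ge1-d-c$. Hence

$$2q\ \le\ u(p)-u(1-d)\ \le\ p+d-1\ =\ p'-1 .$$

The last assertion follows from Lemmas 2 and 5. ∎

Write $[r]$ for $(r,u(r))$, the greatest element of size $r$, and let $\gamma(x)$ be the term $\neg x\to x$. In $[0,1]$ this term vanishes for $x\le\frac12$. In $\mathbf M_K$ it will detect the shape of $K$.

Say that a bounded pocrim *has fixed points* if every finite system $y_i=t_i(y_1,\dots,y_n)$, $1\le i\le n$, where the $t_i$ are terms with parameters, has a solution.

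**Lemma 7.** *The following hold in $\mathbf M_K$.*

1. *If $r\le\frac38$, then $[r]$ is the only element of size $r$, and it lies below every element of greater size.*
2. *If $r+s\le\frac78$, then $[r]+[s]=[r+s]$. If $r,s\le\frac38$, then $[r]\to[s]=[\max\{0,s-r\}]$ and $[r]/2=[r/2]$.*
3. *For dyadic $r\le\frac78$, there is a closed term, independent of $K$, with value $[r]$.*
4. *If $r\le\frac12$, then $\gamma([r])=[\max\{0,\ 2\sup u(r)\}]$.*
5. *$\mathbf M_K$ is simple.*
6. *The operations are continuous in the uniform metric, and $\mathbf M_K$ has fixed points.*

**Proof:** (1) For these $r$ we have $\ell(r)=u(r)=-\beta$.

(2) The first claim follows from (i). For the others, compute the size and apply (1).

(3) If $n\ge4$ is a power of $2$, then $\mathbf 1/n=[1/n]$ by (1). Now take multiples.

(4) By Lemma 5, the size of $\gamma([r])$ is $\max\{0,\ 2r-1,\ 2\sup u(r)\}$. This is at most $\frac18$, so (1) applies.

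(5) We have $|x+y|\ge\min\{|x|+|y|,\frac78\}$. So any $x\ne0$ has a multiple $y$ of size at least $\frac58$. Then $y\ge\neg y$, so $2y=\mathbf 1$.

(6) Continuity is clear from the formulas. The set $[0,1]\times\{q\in Q:-\beta\le q\le\beta\}$ is convex, and it is compact by the Arzelà–Ascoli theorem. It retracts onto $\mathbf M_K$ by

$$(p,q)\mapsto\big(p,\ \max\{\ell(p),\min\{q,u(p)\}\}\big).$$

By Schauder's theorem, every continuous self-map of $\mathbf M_K^n$ therefore has a fixed point. ∎

For $0\le\theta\le\frac18$, let $\mathbf M_\theta$ be $\mathbf M_K$ with $K=\{((1-\theta)/2,\ \theta/2)\}$. This is a subset of the plane: a parallelogram of height $\theta$, centred at $\mathbf 1/2=(\frac12,0)$, with horizontal segments joining it to $0$ and $\mathbf 1$. When $\theta=0$ it is just the coop $[0,1]$. Let $\mathbf L_\theta$ be the set of formulas valid in $\mathbf M_\theta$.

**Theorem 8.** *The logics $\mathbf L_\theta$, $0\le\theta\le\frac18$, are distinct maximal consistent logics containing $\mathbf{RL}_c$, and $\mathbf L_0=\mathbf{CL}_c$. Their halving-free fragments are also distinct, and each is maximal among the sets of $\mathcal L_1$-formulas compatible with halving.*

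**Proof:** We first show that the values of closed terms are dense in $\mathbf M_\theta$. Their closure $N$ is a subalgebra, and it contains $[r]$ for all $r\le\frac78$. So $N$ contains $(p,-\beta)$ for each $p\le\frac12$, this being $[p]$ if $p\le\frac38$ and $\neg[1-p]$ otherwise.

Given any $(p,q)$ with $p\le\frac12$, put $r=q+\beta$. Then $0\le r\le p/2$ by (ii), and Definition 3 gives $(p-r,-\beta)+[r]=(p,q)$. The remaining elements are negations of these, so $N=\mathbf M_\theta$.

If $A\notin\mathbf L_\theta$, then by continuity some closed instance $A'$ of $A$ has a non-zero value. By simplicity, $(A')^n\multimap\mathbf 1$ belongs to $\mathbf L_\theta$ for some $n$. So $\mathbf L_\theta+A$ is inconsistent, and $\mathbf L_\theta$ is maximal.

By Lemma 7, the closed term $\gamma(\mathbf 1/4+\mathbf 1/4)$ has value $[\theta]$. If $\theta<\theta'$, choose a dyadic $r$ strictly between them and a closed term $R$ with value $[r]$. Then $R\multimap\gamma(\mathbf 1/4+\mathbf 1/4)$ belongs to $\mathbf L_\theta$ but not to $\mathbf L_{\theta'}$.

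Finally, let $\Sigma_\theta$ be the halving-free fragment of $\mathbf L_\theta$. By Lemma 1, $\mathbf{HL}_i+\Sigma_\theta=\mathbf L_\theta$, so the fragments are distinct. If $\Sigma\supseteq\Sigma_\theta$ is compatible with halving, then maximality gives $\mathbf{HL}_i+\Sigma=\mathbf L_\theta$, whence $\Sigma=\Sigma_\theta$. ∎

We can now check that $[\mathsf{NSQ}]$ is valid in $\mathbf M_{1/8}$. Let $y=2x$ and $e=(y\to\neg y)+(\neg y\to y)$. If $|x|>\frac38$, then $|y|\ge\frac34$ and $|\neg y\to y|\ge\frac12$. Otherwise $y=[r]$ with $r=2|x|$, and Lemma 5 and (i) give

$$|y\to\neg y|\ge\max\{0,1-2r\},\qquad |\neg y\to y|\ge2u(r)\ge\tfrac18-\max\{0,1-2r\}.$$

In either case $e\ge[\frac18]=\mathbf 1/8$, so $\neg(8e)=0$. In $[0,1]$, on the other hand, $x=\frac14$ gives $e=0$ and falsifies the axiom.

## 5 Undecidability

When $K$ is a curve, $\mathbf M_K$ can carry an arbitrary Lipschitz function. Define the terms

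$$\varepsilon=\mathbf 1/16,\qquad \pi(x)=(x\to\varepsilon)\to\varepsilon,\qquad \tau(x)=x\to2\gamma(7\varepsilon+x).$$

For any halving pocrim $\mathbf M$, we define an algebra $\mathbf M^*$ in the signature $(0,\mathbf 1,+,\to,/2,f)$, where $f$ is unary. Its carrier is the image of $\pi$. Each of the old operations is computed in $\mathbf M$ and followed by $\pi$, and $f$ is interpreted by $\pi\circ\tau$.

The constants of $\mathbf M^*$ are $0$ and $\varepsilon$. Since $16\varepsilon=\mathbf 1$, the algebra $\mathbf M^*$ is non-trivial whenever $\mathbf M$ is.

Given a term $t$ in this signature, form $t^*$ by replacing each variable $x$ with $\pi(x)$ and each operation with its definition. An equation $s=t$ holds in $\mathbf M^*$ iff $s^*=t^*$ holds in $\mathbf M$.

**Lemma 9.** *For every $1$-Lipschitz $f:[0,1]\to[0,1]$, there is a $K$ such that $\mathbf M_K^*$ is isomorphic to the coop $[0,1]$ expanded by $f$.*

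**Proof:** Define $g:[\frac7{16},\frac12]\to[0,\frac1{32}]$ by

$$g\big((7+x)/16\big)=(x+f(x))/64 .$$

This function is non-decreasing and $1$-Lipschitz. The set $K$ of all pairs $(t-g(t),\ g(t))$ meets the requirements of Section 4.

Let $r\in[\frac7{16},\frac12]$. At the point of $K$ with parameter $t$, the value of $u(r)$ is

$$\max\big\{-g(t),\ \ g(t)-\max\{0,t-r\}\big\}.$$

This is at most $g(r)$, with equality when $t=r$. So $\gamma([r])=[2g(r)]$ by Lemma 7(4). By Lemma 7(2), for $x\in[0,1]$,

$$\tau([x/16])=[x/16]\to[(x+f(x))/16]=[f(x)/16].$$

We always have $\pi(y)\le\varepsilon=[\frac1{16}]$, and $\pi([r])=[\min\{r,\frac1{16}\}]$ for $r\le\frac38$. By Lemma 7(1) and (2), the map $x\mapsto[x/16]$ is therefore the required isomorphism. ∎

Next we store a computation in the values of a Lipschitz function at $1,\frac12,\frac14,\dots$. We use two-counter machines started with empty counters, whose halting problem is $\Sigma^0_1$-complete [11].

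**Lemma 10.** *From a two-counter machine $T$ one can compute a finite set $E_T$ of equations in the signature $(0,\mathbf 1,+,\to,/2,f)$ such that:*

1. *if $T$ does not halt, then $E_T$ holds in the coop $[0,1]$ expanded by some $1$-Lipschitz $f$;*
2. *if $T$ halts, then every model of $E_T$ is trivial.*

**Proof:** Represent a configuration by a vector in $\mathbb N^k$ consisting of flags $s_0,s_1,\dots$ and the two counters. The flag of the current instruction is $1$ and the others are $0$. The flag $s_0$ indicates halting. Let $v$ be the initial configuration.

One step of $T$ is computed by a tuple $\Phi$ of terms in $0,+,\to$, read in $\mathbb R_{\ge0}$ with uncapped addition, as follows.

- If instruction $i$ tests a counter $c$ and decrements it when it is positive, put $z_i=c\to s_i$ and $d_i=z_i\to s_i$. These are the flags of its two branches.
- An increment instruction $i$ has a single branch, with flag $s_i$.
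- The new $s_j$ is the sum of the flags of the branches leading to $j$.
- The new $c$ is $(\sum d_i)\to(c+\sum s_i)$, the sums being over the instructions that test $c$ and that increment $c$ respectively.

Let $N$ be a power of $2$ bounding the number of variable occurrences in each component of $\Phi$. Then $\Phi$ is positively homogeneous and $N$-Lipschitz in the maximum norm. Put $\Psi(w)=\Phi(w/2N)$. For $w\in[0,1]^k$, no sum in $\Psi(w)$ exceeds $\frac12$, so $\Psi$ has the same value in the coop $[0,1]$. The map $\Psi$ is $\frac12$-Lipschitz and fixes $0$, and $\Psi^n(v)=\Phi^n(v)/(2N)^n$.

Let $h_n$ be the closed term giving the $s_0$-component of $\Psi^n(v)$. Then $T$ halts iff some $h_n$ is non-zero in $\mathbb D$.

Choose a power of two $m\ge2k+1$. For $0\le i\le k$, define the term

$$F_i(x)=2m\,f\big(2i(\mathbf 1/m)+x/m\big).$$

Write $F=(F_0,\dots,F_{k-1})$ and $G=F_k$. Let $E_T$ consist of the equations for bounded coops together with

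$$
\begin{gathered}
F(\mathbf 1)=v,\qquad F(x/2)=\Psi(F(x)),\\
G(\mathbf 1)=0,\qquad G(x/2)=G(x)/2,\qquad G(x)\to F_0(x)=0 .
\end{gathered}
$$

(1) Suppose $T$ does not halt. We first find real functions $F$ and $G$ satisfying these equations. On $[\frac12,1]$ let $F$ be affine, with $F(1)=v$ and $F(\frac12)=\Psi(v)$. On $[2^{-n-1},2^{-n}]$ put $F(x)=\Psi^n(F(2^nx))$, and put $F(0)=0$. The pieces agree at their endpoints, each is $2$-Lipschitz, and $F(x)$ tends to $0$ with $x$. So $F$ is $2$-Lipschitz and satisfies its two equations.

Let $G(x)$ be twice the distance from $x$ to $Z=\{0,1,\frac12,\frac14,\dots\}$. Then $G$ is $2$-Lipschitz, $G(1)=0$ and $G(x/2)=G(x)/2$. Since $T$ does not halt, $F_0$ vanishes on $Z$, and so $F_0\le G$.

Now put $f((2i+x)/m)=F_i(x)/2m$ for $x\in[0,1]$ and $0\le i\le k$. This defines $f$ on $k+1$ intervals, on each of which it is $1$-Lipschitz with values in $[0,1/2m]$. The gaps between the intervals have length $1/m$. Extending $f$ linearly across the gaps, and by a constant after the last interval, gives the required function.

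(2) In any model of $E_T$, induction gives $F(\mathbf 1/2^n)=\Psi^n(v)$ and $G(\mathbf 1/2^n)=0$. Hence $h_n=0$ for all $n$. If the model is non-trivial, then by Lemmas 2 and 3 its coop reduct has a quotient containing $\mathbb D$. The closed terms $h_n$ do not involve $f$, so they all vanish in $\mathbb D$, and $T$ does not halt. ∎

**Theorem 11.** *From a two-counter machine $T$ one can compute an $\mathcal L_1$-formula $A_T$ such that:*

1. *if $T$ does not halt, then $A_T$ is valid in a non-trivial model of $\mathbf{RL}_c$ that has fixed points;*
2. *if $T$ halts, then $A_T$ is not compatible with halving.*

*Hence, for each recursively enumerable logic $\mathbf L$ with $\mathbf{HL}_i\subseteq\mathbf L\subseteq\mathbf{RL}_c$, the set of $\mathcal L_1$-formulas $A$ for which $\mathbf L+A$ is consistent is $\Pi^0_1$-complete.*

**Proof:** Let $B_T$ be the conjunction of the formulas $s^*\multimap t^*$ and $t^*\multimap s^*$, for the equations $s=t$ in $E_T$. Thus $B_T$ is valid in a halving pocrim $\mathbf M$ iff $E_T$ holds in $\mathbf M^*$. Let $A_T=B_T^\circ$, as in Lemma 1.

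If $T$ does not halt, then $B_T$ is valid in some $\mathbf M_K$, by Lemmas 9 and 10. This algebra validates $\mathbf{RL}_c$ by Lemma 6, so it validates $A_T$ by Lemma 1. It has fixed points by Lemma 7.

If $A_T$ is compatible with halving, then it is valid in a non-trivial halving pocrim $\mathbf M$. By Lemma 1, so is $B_T$. Then $\mathbf M^*$ is a non-trivial model of $E_T$, and $T$ does not halt.

This proves (1) and (2), which give $\Pi^0_1$-hardness. Membership in $\Pi^0_1$ holds because inconsistency is witnessed by a proof. ∎

A bounded pocrim that has fixed points has a solution to each equation $y=y\to b$. So Theorem 11 also shows that it is undecidable whether an $\mathcal L_1$-formula is valid in some non-trivial bounded pocrim with fixed points.

Each $\mathbf M_K$ is moreover a distributive lattice under componentwise $\min$ and $\max$, and these operations are continuous. Both undecidability results therefore persist when additive conjunction and disjunction are included, that is, over the logic $\mathbf{FL}_{ew}$.

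## 6 Final Remarks

The closest earlier work, apart from [1, 2], concerns Curry's paradox. Moh [12] showed that it affects the finite-valued Łukasiewicz logics, and Rogerson and Restall [14] study many other axioms that lead to triviality. On the positive side, Grishin [6] proved that naive comprehension is consistent without contraction. Skolem [15] introduced the use of Brouwer's theorem for infinite-valued Łukasiewicz logic (see also [7]), and Lemma 7(6) follows his idea.

Terui [16] gives a recent account of fixed points over $\mathbf{FL}_{ew}$ and Łukasiewicz logic. As we recall it, he has also asked in lectures for a sharp boundary between the extensions of $\mathbf{FL}_{ew}$ that tolerate fixed points and those that do not. For fixed points in the sense of Section 4, our results show that inclusion in Łukasiewicz logic is not the boundary, and that there is no decidable criterion for single axioms. We know of no earlier study of the maximal logics with halving.

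Several of our tools have precedents. Laws $[\mathsf{ge}]$ and $[\mathsf{sum}]$ together are the dual form of Höhle's definition of a square root [8]. The cross terms in Definition 3 resemble those of the Chu construction [3], and recovering implication from a sum and an involution is familiar from linear logic [10]. Simulating machines by piecewise-linear maps is a standard technique [9].

Two questions remain open. Theorem 8 shows that $[\mathsf{SUM}]$ cannot be omitted from Theorem 4, but we do not know whether $[\mathsf{HGE}]$ can. Also, each $\mathbf M_K$ contains a real interval closed under $\to$, so our models validate no purely implicational formula beyond those of Łukasiewicz logic. Is every purely implicational axiom that is compatible with halving a Łukasiewicz tautology?
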